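# Limits of Matrix Design for LP Reconstruction in Compressive Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatially coupled measurement matrices raise the sparsity threshold of message-passing decoders. Kudekar and Pfister observed this for verification decoding, with thresholds well above the Gaussian threshold of linear-programming (LP) reconstruction. They raised the possibility that LP might also benefit from coupling, and might reach such performance in special cases.

This paper bounds what any matrix, coupled or not, can do for LP. The measurements are noiseless, and the signal has a random support and independent random signs. For every $c<3$, we show that LP fails with probability $1-e^{-\Omega(K)}$ on $K$-sparse signals from $cK$ measurements, provided that $K$ is a sufficiently small fraction of the signal length and each sign has a fixed positive probability. Face counting gives only the constant $2$, which is optimal for nonnegative signals, and verification decoders operate below $3$. For equiprobable signs, we also show that no matrix has an LP threshold above $0.28$ at sampling ratio $1/2$, where the coupled verification threshold is numerically $0.287$, and that Gaussian matrices are asymptotically optimal as the sampling ratio tends to one. We do not show that the constants $3$ and $0.28$ are sharp.

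## I. Introduction

This paper studies how far the choice of measurement matrix can push LP reconstruction, that is, $\ell_1$ minimization. The question comes from spatial coupling. Coupling improves the iterative decoding threshold of low-density parity-check codes [2], and Kudekar and Pfister [1] carried the construction over to compressed sensing. For the LM2 verification decoder [3] at sampling ratio $1/2$, their density evolution (DE) shows the sparsity threshold of the $(4,8)$ ensemble rising from about $0.208$ to about $0.287$. The LP threshold of a Gaussian matrix at this ratio is about $0.193$. They asked whether convex decoders gain from coupling as well.

For message passing, coupled matrices were later shown to reach the information-theoretic limit [4], [5]. For LP, experiments and state evolution indicate no gain from particular coupled ensembles [1], [6]. These findings leave open what some other matrix might achieve.

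### A. The optimal LP threshold

Let each of the $N$ entries of a signal be nonzero with probability $\epsilon$, independently and with equiprobable signs. Define $\epsilon^{\rm LP}(\delta)$ as the supremum of those $\epsilon$ for which some sequence of matrices with at most $\delta N$ rows, $N\to\infty$, lets LP succeed with probability tending to one. No structure is imposed on the matrices. We obtain three limits.

(i) *Small sampling ratio:*
$$\limsup_{\delta\to0}\ \epsilon^{\rm LP}(\delta)/\delta\le 1/3 .$$

(ii) *Fixed sampling ratio:*
$$\epsilon^{\rm LP}(\delta)\le1-\sqrt{1-\delta},\qquad \epsilon^{\rm LP}(1/2)\le0.28 .$$

(iii) *Large sampling ratio:* as $\delta\to1$,
$$\epsilon^{\rm LP}(\delta)=1-(1+o(1))\sqrt{\pi(1-\delta)/2}.$$

The first is the main result. Its proof uses a signal plus its own dual certificate as a codeword for a Gaussian channel. If LP succeeds, then $M$ channel uses at a signal-to-noise ratio of order $1/\epsilon$ convey about $\log(1/\epsilon)$ nats on the position of each of the $K$ nonzeros, and half as much on its amplitude. Each use carries at most about $\frac12\log(1/\epsilon)$ nats, which forces $M\ge(3-o(1))K$.

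### B. Outline

Section II gives the model, reviews earlier bounds and sets up the channel. Section III proves the bounds and compares them with verification decoding. Section IV lists the questions that remain.

## II. Compressed Sensing

A signal $x\in\mathbb R^N$ is observed through $\Phi x$, where $\Phi\in\mathbb R^{M\times N}$. LP reconstruction returns a solution of
$$\min\{\|u\|_1:\ \Phi u=\Phi x\}.\tag{1}$$
We say that LP *succeeds* if $x$ is one of the minimizers. Counting ties as successes only strengthens our impossibility results. The matrix is always fixed. Ensembles independent of the signal are covered by conditioning, and weighted $\ell_1$ norms with fixed positive weights by rescaling columns.

### A. System Model

Let $\sigma=\operatorname{sgn}(x)\in\{0,\pm1\}^N$ and let $S$ be its support. In the *$K$-sparse model*, $S$ is a uniformly random $K$-set. In the *i.i.d. model*, each index belongs to $S$ independently with probability $\epsilon$. In both, the signs on $S$ are independent and equal $-1$ with probability $\theta$. The magnitudes are arbitrary. Logarithms are natural, and $\|\cdot\|$ denotes the Euclidean or operator norm.

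### B. LP Reconstruction

For Gaussian matrices, LP has a sharp transition [7], [8] at the sampling ratio
$$\delta^{\rm G}(\epsilon)=\min_{b\ge0}\big\{\epsilon(1+b^2)+(1-\epsilon)\,\mathbb E(|Z|-b)_+^2\big\},\qquad Z\sim\mathcal N(0,1).\tag{2}$$
This is asymptotic to $2\epsilon\log(1/\epsilon)$ as $\epsilon\to0$. Chen et al. [9] recently proved the same transition for every matrix whose row-space projection satisfies an $\ell_4$ delocalization condition. Our bounds need no such condition.

Much is known about arbitrary matrices when *every* $K$-sparse signal must be recovered. In that case $M$ must have order at least $K\log(N/K)$ [10], and $K\le(M+1)/3$ when $N\ge M+2$ [11]. These worst-case results do not apply to typical signals. Indeed, Barvinok, Lee and Novik [12] construct centrally symmetric polytopes of dimension $K^{1+o(1)}$, with arbitrarily many vertices, in which most $K$-sets of vertices span faces. The obstruction of Barvinok and Novik [13] excludes only a fraction of about $2^{-M}$ of these sets.

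For typical signals, the best general bound we know in the literature follows from the upper bound theorem [14]. An $M$-polytope with $2N$ vertices has at most $2^{M+1}\binom{2N}{\lfloor M/2\rfloor}$ faces of any given dimension. Unique recovery of most signals therefore requires $M\ge(2-o(1))K$ as $K/N\to0$. Cyclic polytopes attain this for nonnegative signals [15], so any improvement must use both signs.

Several ingredients of our proof have precedents. Gaussian channel capacity is a standard tool for bounds on *noisy* sparse recovery [16], [17]. Lowering the error rate to gain slack in an LP appears in the work of Bazzi, Ghazi and Urbanke on coupled codes [18], and thinning the support is also used in [9]. Adding a point to its subgradient is Minty's parametrization of a monotone map [19]. Here these ideas are combined to bound exact recovery, with no assumption of stability.

### C. Analytical Setup

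Let $W$ be the row space of $\Phi$, let $P$ be the orthogonal projection onto $W$, and put $Q=W\cap[-1,1]^N$.

*1) The LP gap:* Define
$$\Delta(\sigma)=\|\sigma\|_1-\min_{\Phi u=\Phi\sigma}\|u\|_1=\min_{z\in Q}\sum_{i\in S}(1-\sigma_iz_i),\tag{3}$$
where the second equality is LP duality. A *certificate* is a vector $z\in Q$ that agrees with $\sigma$ on $S$. LP succeeds exactly when a certificate exists, that is, when $\Delta(\sigma)=0$. A certificate remains valid when nonzeros are deleted, so success is monotone in $\epsilon$.

The gap also measures how badly LP fails. Let $x_{\min}$ be the smallest nonzero magnitude. In $x=(x-x_{\min}\sigma)+x_{\min}\sigma$, replace the last $\sigma$ by a minimizer $u$ from (3). The result is feasible for (1), so every solution $\hat x$ satisfies
$$\|\hat x-x\|_1\ \ge\ \|x\|_1-\|\hat x\|_1\ \ge\ x_{\min}\Delta(\sigma).\tag{4}$$

The first minimum in (3) is a seminorm of $\sigma$ dominated by the $\ell_1$ norm. Hence $|\Delta(\sigma)-\Delta(\sigma')|\le2\|\sigma-\sigma'\|_1$. The factor $2$ can be dropped when the two patterns have equal weight.

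*2) Thinning and the certificate channel:* Consider the i.i.d. model with $0<\theta\le1/2$, and fix $0<\gamma\le1/3$. For each $\sigma$, choose a minimizer $z(\sigma)\in Q$ in (3). Put
$$\mu=\gamma\theta\epsilon,\qquad \nu^2=\gamma^2\theta .$$

> **The certificate channel**
>
> - Delete each nonzero of $\sigma$ independently with probability $\gamma$. Call the result $\tau$ and its support $T$.
> - Average over the deleted entries: $\bar z=\mathbb E[z(\sigma)\mid\tau]\in Q$.
> - Form the test signal $\xi_i=u_i\tau_i$, with fresh independent $u_i$ uniform on $[1,2]$.
> - Send $X=P\xi+\epsilon\bar z$ and receive $Y=X+\nu\epsilon G$, where $G$ is an independent standard Gaussian vector in $W$.

Since $\tau=\operatorname{sgn}(\xi)$, the codeword $X$ is a function of $\xi$. The averaging step keeps $\bar z$ away from $\pm1$ outside $T$. To state this, set
$$\Delta_i=|\sigma_i|-\sigma_iz_i(\sigma)\in[0,2],\qquad e_i=\mathbb E[\Delta_i\mid\tau],$$
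so that $\mathbb E\sum_ie_i=\mathbb E\Delta$.

**Lemma 1.** *Let $b\in\{\pm1\}$. If $\tau_i=b$, then $1-b\bar z_i=e_i$. If $\tau_i\ne b$, then $1-b\bar z_i\ge2\mu-e_i$.*

*Proof.* If $\tau_i=b$, then $\sigma_i=b$, and the claim is the definition of $e_i$. Otherwise $\mathbb P(\sigma_i=-b\mid\tau)\ge\mu$: this probability is $1$ if $\tau_i=-b$, and at least $\gamma\theta\epsilon$ if $\tau_i=0$. The variable $1-bz_i(\sigma)$ is nonnegative, and it equals $2-\Delta_i$ when $\sigma_i=-b$. Taking its conditional expectation gives the claim. ∎

## III. Bounds

### A. Very Sparse Signals

**Theorem 1.** *Fix $c<3$ and $\theta\in(0,1)$. There are constants $\epsilon_0,a,K_0>0$, depending only on $c$ and $\theta$, with the following property. Let $K_0\le K\le\epsilon_0N$ and $M\le cK$, and let $\Phi$ be any real $M\times N$ matrix. In the $K$-sparse model, with probability at least $1-e^{-aK}$, we have $\Delta(\sigma)\ge aK$. On this event LP fails for all choices of magnitudes, and every solution of (1) satisfies*
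$$\|\hat x-x\|_1\ge aK\,x_{\min}.$$

We first bound the mean gap in the i.i.d. model.

**Proposition 1.** *Let $0<\gamma\le1/3$ and $0<\theta\le1/2$. Suppose that $\Lambda=\log(1/\epsilon)$ satisfies*
$$\gamma\Lambda\ \ge\ 15+3\log\frac1{\gamma^2\theta}.\tag{5}$$
*If $\operatorname{rank}\Phi\le(3-6\gamma)\epsilon N$, then $\mathbb E\Delta>\gamma^2\theta\epsilon^2N/16$ in the i.i.d. model.*

*Proof.* Write $m=\dim W\le3\epsilon N$. If $m=0$, then $\mathbb E\Delta=\epsilon N$ and the claim holds. Otherwise suppose, for a contradiction, that
$$\mathbb E\Delta\le\nu^2\epsilon^2N/16.\tag{6}$$
We bound the two terms of $I(\xi;Y)=I(\tau;Y)+I(\xi;Y\mid\tau)$ from below, and their sum from above.

*1) The output locates the nonzeros:* Draw $\xi'$ from the posterior of $\xi$ given $Y$, conditionally independently of $\xi$. Primes mark quantities computed from $\xi'$. Since $\bar z-\bar z'\in W$, the inequality $4\,p\cdot r\le\|p+r\|^2$ gives
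$$\epsilon\,(\xi-\xi')\cdot(\bar z-\bar z')=P(\xi-\xi')\cdot\epsilon(\bar z-\bar z')\le\tfrac14\|X-X'\|^2 .$$
Moreover,
$$\mathbb E\|X-X'\|^2=2\,\mathbb E\|X-\mathbb E[X\mid Y]\|^2\le2\,\mathbb E\|X-Y\|^2=2\nu^2\epsilon^2m .$$
Therefore
$$\mathbb E\,(\xi-\xi')\cdot(\bar z-\bar z')\le\tfrac32\nu^2\epsilon^2N.\tag{7}$$

For $i\in T$, Lemma 1, $|\bar z_i'|\le1$ and $1\le u_i\le2$ give
$$\xi_i(\bar z_i-\bar z_i')=u_i\big[(1-\tau_i\bar z_i')-e_i\big]\ \ge\ 2\mu\,\mathbf 1\{\tau_i'\ne\tau_i\}-2(e_i+e_i').$$
Sum this over $T$, and add the corresponding inequalities over $T'$ with the two copies exchanged. Let $D$ be the number of indices where $\tau$ and $\tau'$ differ. Each such index lies in $T\cup T'$, so
$$\mathbb E\,(\xi-\xi')\cdot(\bar z-\bar z')\ge2\mu\,\mathbb ED-8\,\mathbb E\Delta .$$
With (6) and (7), this yields $2\mu\,\mathbb ED\le2\nu^2\epsilon^2N$, that is, $\mathbb ED\le\gamma\epsilon N$.

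By Fano's inequality, a ternary symbol estimated with error probability $p$ has conditional entropy at most $p\log(2e/p)$. This function is concave and increasing on $[0,1]$. Since $\tau\to Y\to\tau'$ is a Markov chain,
$$H(\tau\mid Y)\le H(\tau\mid\tau')\le\gamma\epsilon N\log\frac{2e}{\gamma\epsilon}\le\epsilon N(\gamma\Lambda+1).$$
Also $H(\tau)\ge(1-\gamma)\epsilon N\Lambda$. Hence
$$I(\tau;Y)\ge\epsilon N\big[(1-2\gamma)\Lambda-1\big].\tag{8}$$

*2) The output measures the amplitudes:* Given $T$, the signs $\tau_j$, $j\in T$, are independent with mean $1-2\theta$ and variance $\omega^2=4\theta(1-\theta)\ge2\theta$. The variables $\chi_j=(\tau_j-1+2\theta)/\omega$ are thus orthonormal. Define
$$w^j=\omega^{-1}\,\mathbb E[\chi_j\bar z\mid T]\in W,\qquad j\in T.$$
For $i\in T$, Lemma 1 gives $\bar z_i=\tau_i-\tau_ie_i$, and so
$$w^j_i-\mathbf 1\{i=j\}=-\omega^{-1}\mathbb E[\chi_j\tau_ie_i\mid T].$$
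Apply Bessel's inequality for each $i$, using $\bar z_i^2\le1$ and $e_i^2\le2e_i$. This gives
$$\sum_{j\in T}\|w^j\|^2\le\frac N{\omega^2},\qquad \mathbb E\sum_{i,j\in T}\big(w^j_i-\mathbf 1\{i=j\}\big)^2\le\frac{2\,\mathbb E\Delta}{\omega^2}.\tag{9}$$

A receiver who knows $\tau$ can compute, for $j\in T$,
$$\hat\xi_j=\tfrac32\tau_j+w^j\cdot\big(Y-\epsilon\bar z-\tfrac32P\tau\big).$$
Because $Pw^j=w^j$, the error is
$$\hat\xi_j-\xi_j=\sum_{i\in T}\big(w^j_i-\mathbf 1\{i=j\}\big)\big(\xi_i-\tfrac32\tau_i\big)+\nu\epsilon\,w^j\cdot G .$$
Given $\tau$, the variables $\xi_i-\frac32\tau_i$, $i\in T$, are independent and centered, with variance $1/12$. By (9) and (6),
$$\mathbb E\|\hat\xi_T-\xi_T\|^2\le\frac{\mathbb E\Delta/6+\nu^2\epsilon^2N}{\omega^2}\le\epsilon^2N .$$

The differential entropy $h(\xi_T\mid\tau)$ is zero. We bound $h(\xi_T\mid\tau,Y)$ by the cross-entropy with the Gaussian law $\mathcal N(\hat\xi_T,\epsilon I)$:
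$$h(\xi_T\mid\tau,Y)\le\frac{\mathbb E|T|}2\log(2\pi\epsilon)+\frac{\epsilon^2N}{2\epsilon}.$$
As $\mathbb E|T|=(1-\gamma)\epsilon N$, it follows that
$$I(\xi;Y\mid\tau)\ge\epsilon N\Big[\frac{1-\gamma}2\Lambda-\frac32\Big].\tag{10}$$

*3) The capacity is too small:* The entries of $\xi$ are i.i.d. with variance at most $4\epsilon$, and $\|\bar z\|^2\le N$. Hence
$$\operatorname{tr}\operatorname{Cov}X\le2(4\epsilon m)+2\epsilon^2N\le26\epsilon^2N .$$
The Gaussian channel bound on the $m$-dimensional space $W$ gives
$$I(\xi;Y)\le\frac m2\log\Big(1+\frac{26N}{\nu^2m}\Big)\le\frac{(3-6\gamma)\epsilon N}2\log\frac{27}{\nu^2\epsilon}.\tag{11}$$
The second step uses that the middle expression increases with $m$, and that $3-6\gamma\ge1$. Combining (8), (10) and (11), we get
$$(3-5\gamma)\Lambda-5\le(3-6\gamma)\Lambda+3\log(27/\nu^2).$$
Since $3\log27<10$, this contradicts (5). ∎

*Proof of Theorem 1.* We may assume $c\ge1$ and, by negating the signal, $\theta\le1/2$. Put $\gamma=(3-c)/6$, choose $\epsilon_0$ satisfying (5), and set $\alpha=\gamma^2\theta\epsilon_0/16$.

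Choose a uniformly random set $U$ of $n=\lceil K/\epsilon_0\rceil\le N$ columns. Let $\tilde\sigma$ follow the i.i.d. model with density $\epsilon_0$ on $U$ and vanish elsewhere. Since $M\le c\epsilon_0n$, Proposition 1 applies to the submatrix on $U$. Restoring the other columns can only lower the first minimum in (3). Hence $\mathbb E\Delta(\tilde\sigma)\ge\alpha K$.

Given its weight $\tilde K$, the pattern $\tilde\sigma$ follows the $\tilde K$-sparse model. It can therefore be coupled with $\sigma$ so that
$$\mathbb E\|\sigma-\tilde\sigma\|_1=\mathbb E|\tilde K-K|\le\sqrt{K+1}+1.$$
By the Lipschitz property of the gap, $\mathbb E\Delta(\sigma)\ge\alpha K/2$ once $K$ exceeds a constant $K_0$.

Now reveal the $K$ signed positions of $\sigma$ one at a time. Two outcomes of a single draw can be coupled, by transposing two positions, so that the final patterns are within $\ell_1$ distance $4$. The Doob martingale of $\Delta(\sigma)$ thus has increments bounded by $4$. Azuma's inequality gives
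$$\mathbb P\big(\Delta(\sigma)\le\alpha K/4\big)\le e^{-\alpha^2K/512}.$$
Take $a=\alpha^2/512$ and apply (4). ∎

To deduce (i), take $0<c'<c<3$ and $\epsilon=\delta/c'<\epsilon_0$. With probability tending to one, the i.i.d. signal has weight between $\delta N/c$ and $\epsilon_0N$, so LP fails. Thus $\epsilon^{\rm LP}(\delta)\le\delta/c'$ for all small $\delta$.

Theorem 1 has two other direct consequences. First, its error bound holds for the LASSO on noiseless data at every positive regularization parameter, since a LASSO solution has $\ell_1$ norm at most the value of (1). Second, take $\theta=1/2$ and a centrally symmetric $M$-polytope with $2N$ vertices. Under the conditions of the theorem, at most $e^{-aK}2^K\binom NK$ of its $K$-sets of vertices lie on a common proper face.

### B. Fixed Sampling Ratio

Condition (5) requires a very small $\epsilon$. At moderate sampling ratios we use a second argument.

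**Theorem 2.** *For the i.i.d. model with equiprobable signs:*

(a) *$\epsilon^{\rm LP}(\delta)\le1-\sqrt{1-\delta}$ for every $\delta\in(0,1)$.*

(b) *$\epsilon^{\rm LP}(\delta)\le0.28$ for every $\delta$ in a neighborhood of $1/2$.*

(c) *$1-\epsilon^{\rm LP}(\delta)=(1+o(1))\sqrt{\pi(1-\delta)/2}$ as $\delta\to1$, and Gaussian matrices attain this asymptotic.*

Parts (b) and (c) use an inequality of König, Schütt and Tomczak-Jaegermann [20]. For real $b_j$ and independent equiprobable signs $\sigma_j$,
$$\mathbb E\Big|\sum_jb_j\sigma_j\Big|\le\sqrt{2/\pi}\,\|b\|+\big(1-\sqrt{2/\pi}\big)\|b\|_\infty.\tag{12}$$

*Proof.* Fix $\epsilon,\delta\in(0,1)$ and a sequence of matrices for which LP succeeds with probability tending to one. Adding rows enlarges $Q$, so we may assume $\dim W=\lfloor\delta N\rfloor$. Write $q=1-\epsilon$ and $\kappa=\epsilon/q$.

For an index set $J$, let $\Pi^J$ be the orthogonal projection onto $W_J=\{w\in W:w_J=0\}$. Put $d_i=\Pi^{S\setminus i}_{ii}\in[0,1]$ for every $i$. For $i\notin S$ and $j\in S$, put
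$$a_{ij}=\Pi^{S\setminus j}_{ij},\qquad v_i=\sum_{j\in S}a_{ij}\sigma_j,\qquad R_i=\Big(\sum_{j\in S}a_{ij}^2\Big)^{1/2}.$$
Idempotence, and the rank-one update from $\Pi^{S\setminus j}$ to $\Pi^S$, give
$$\sum_{i\notin S}a_{ij}^2=d_j(1-d_j),\qquad a_{ij}^2=d_j\big(\Pi^{S\setminus j}_{ii}-d_i\big).\tag{13}$$
Since the indices enter $S$ independently, every function $F$ satisfies
$$\mathbb E\sum_{j\in S}F(S\setminus j,j)=\kappa\,\mathbb E\sum_{j\notin S}F(S,j).\tag{14}$$

Let $\langle f\rangle=(qN)^{-1}\mathbb E\sum_{i\notin S}f_i$, which is an average under a probability measure. Under this measure, let $\bar d,s^2$ be the mean and variance of $d$, and let $\bar R,t^2$ be those of $R$. Set
$$\lambda=\kappa(1-\bar d),\qquad g=\kappa s^2+t^2 .$$
By (13) and (14), $\langle R^2\rangle=\kappa\langle d(1-d)\rangle=\lambda\bar d-\kappa s^2$. Hence
$$\bar R^2=\lambda\bar d-g.\tag{15}$$

*1) A necessary condition for success:* Let $\eta=\mathbb P(\Delta>0\mid S)$, which tends to zero in probability. In this proof, let $z(\sigma)$ be a certificate if one exists, and zero otherwise. The matrix $C=\mathbb E[z(\sigma)\sigma_S^{\mathsf T}\mid S]$ has its columns in $W$, and $\|C\|_F^2\le N$ by Bessel's inequality. Its rows in $S$ form the matrix
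$$C_S=I-\mathbb E\big[\sigma_S\sigma_S^{\mathsf T}\mathbf 1\{\Delta>0\}\mid S\big].$$
For a unit vector $b$ we have $\mathbb E[(b\cdot\sigma_S)^4\mid S]\le3$. Cauchy–Schwarz therefore gives $\|I-C_S\|\le\sqrt{3\eta}$.

Suppose $\eta\le1/12$. Then $C_S$ is invertible and $\|C_S^{-1}-I\|\le2\sqrt{3\eta}$. In particular, $\dim W_S=\dim W-|S|$. Since $\sum_{i\notin S}d_i=\dim W_S$, it follows that
$$\bar d\to\frac{\delta-\epsilon}q,\qquad \lambda\to\frac{\epsilon(1-\delta)}{q^2}>0.\tag{16}$$

The $j$th column $y^j$ of $CC_S^{-1}$ lies in $W_{S\setminus j}$ and has $y^j_j=1$. Thus
$$1=(\Pi^{S\setminus j}y^j)_j=d_j+\sum_{i\notin S}a_{ij}y^j_i .$$
Sum over $j\in S$ and replace $CC_S^{-1}$ by $C$. Both $(a_{ij})$ and $C$ have Frobenius norm at most $\sqrt N$, so the replacement costs at most $2N\sqrt{3\eta}$. Also $\sum_ja_{ij}C_{ij}=\mathbb E[z_iv_i\mid S]$ and $|z_i|\le1$. We obtain
$$\sum_{j\in S}(1-d_j)\le\sum_{i\notin S}\mathbb E\big[|v_i|\bigm|S\big]+2N\sqrt{3\eta}.$$
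This also holds when $\eta>1/12$, since the last term then exceeds $N$. Taking expectations and using (14) gives
$$\lambda\le\langle|v|\rangle+o(1).$$

Pass to a subsequence along which all the bounded averages in this proof converge, and use the same symbols for their limits. Cauchy–Schwarz and (12) give, respectively,
$$\lambda\le\bar R,\qquad \lambda\le\sqrt{2/\pi}\,\bar R+\big(1-\sqrt{2/\pi}\big)\big\langle\max_j|a_{ij}|\big\rangle.\tag{17}$$
The first inequality and (15) imply $\lambda\le\bar d$. By (16), this reads $1-\delta\le q^2$, which proves (a).

*2) Sampling ratio one half:* We show that large coefficients $a_{ij}$ force $g$ to be large, which lowers $\bar R$. Let $A=\kappa\langle d^2(1-d)\rangle$. By (14) and idempotence,
$$\Big\langle\sum_ja_{ij}^2d_j\Big\rangle=\Big\langle\sum_ja_{ij}^2\,\Pi^{S\setminus j}_{ii}\Big\rangle=A .$$
The second identity in (13) and Cauchy–Schwarz then give
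$$\Big\langle\sum_j|a_{ij}|^3\Big\rangle^2\le A\big(A-\langle dR^2\rangle\big).$$
The last factor is the sum of two terms. The first is
$$A-\bar d\langle R^2\rangle=\kappa\big\langle(d-\bar d)^2(1-d-\bar d)\big\rangle\le\kappa(1-\bar d)s^2.\tag{18}$$
The second is
$$\langle(\bar d-d)R^2\rangle=\big\langle(\bar d-d)\big[2\bar R(R-\bar R)+(R-\bar R)^2\big]\big\rangle\le2\bar Rst+\bar dt^2 .$$
Since $\bar R^2\le\kappa\bar d(1-\bar d)$, we have $2\bar Rst\le\kappa\bar ds^2+(1-\bar d)t^2$. The two terms therefore add up to at most $g$. By Jensen's inequality,
$$\big\langle\max_j|a_{ij}|\big\rangle\le(Ag)^{1/6}.\tag{19}$$

Now take $\delta=1/2$ and $\epsilon=0.28$. Then $\bar d=11/36$ and $\lambda=175/648>0.27$. From (15), (17) and (18),
$$g\le\lambda(\bar d-\lambda)<0.01,\qquad A\le\lambda\bar d^{\,2}+(1-2\bar d)\kappa s^2<0.03 .$$
Concavity of the square root gives $\bar R=(\lambda\bar d-g)^{1/2}\le0.2873-1.7g$. The AM–GM inequality $y^{1/6}\le\frac56b+y/(6b^5)$ with $b=0.24$ gives $(0.03g)^{1/6}\le0.2+6.3g$. Substituting these bounds and (19) into (17) yields
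$$\lambda\le0.798\,(0.2873-1.7g)+0.2022\,(0.2+6.3g)<0.2698,$$
a contradiction. The numerical estimates have strict slack, so they persist for $\delta$ near $1/2$. Monotonicity in $\epsilon$ completes (b).

*3) Sampling ratio near one:* By (13), $a_{ij}^2\le1-d_i$. By (16) and part (a), $1-\bar d=(1-\delta)/q\le\sqrt{1-\delta}$. Hence (15) and (17) give
$$\lambda\le\sqrt{2\lambda/\pi}+(1-\delta)^{1/4}.$$
As $\delta\to1$, every achievable $\epsilon$ therefore satisfies
$$\frac{\epsilon(1-\delta)}{(1-\epsilon)^2}\le\frac2\pi+o(1).$$
In the other direction, take $b=q\sqrt{2/\pi}$ in (2) and use $(|Z|-b)_+^2\le(|Z|-b)^2$. This gives $\delta^{\rm G}(\epsilon)\le1-\frac2\pi q^2$. So Gaussian matrices achieve every $\epsilon<1-\sqrt{\pi(1-\delta)/2}$, and (c) follows. ∎

### C. LP and Verification Decoders

At sampling ratio $1/2$, Theorem 2(b) puts the LP threshold of every matrix below the value $0.287$ computed numerically in [1] for the coupled $(4,8)$ ensemble. The neighborhood in that statement absorbs the rate loss of a sufficiently long chain.

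At small sampling ratios, even uncoupled verification decoding is better than LP with any matrix. Zhang and Pfister [21] showed that three measurements per nonzero suffice for LM2 on $(4,d_r)$ ensembles. We check that the ratio is strictly below three.

Let $p\le\epsilon$ be the probability of an incorrect symbol-to-check message, and put $r=1-(1-p)^{d_r-1}$. The DE equations of [1] bound the next value of $p$ by $\epsilon(3r^2-2r^3)$. The series for the logarithm and $r^3\ge1.2r^2-0.36r$ give, for $0<r<1$,
$$-\log(1-r)-1.35\,(3r^2-2r^3)\ \ge\ r\big(1-3.64r+\tfrac{10}3r^2\big)>0.$$
Also $-\log(1-r)\le d_rp/(1-\epsilon)$. Thus $p$ tends to zero whenever $\epsilon d_r\le1.35(1-\epsilon)$, and so does the fraction of unverified symbols.

Since $\delta=4/d_r$, the DE threshold is at least $0.337\,\delta$ for large $d_r$. By Theorem 1, this exceeds $\epsilon^{\rm LP}(\delta)$ once $\delta$ is small enough.

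## IV. Discussion

For signals with random signs, no choice of matrix lets LP match verification decoding at very small sampling ratios. For equiprobable signs, the same holds at ratio $1/2$ against the numerical threshold of [1]. In the sparse limit, any fixed positive fraction of each sign raises the cost of LP from two measurements per nonzero to at least three.

Several questions remain.

1. What is the limit of $\epsilon^{\rm LP}(\delta)/\delta$ as $\delta\to0$? We give no construction matching $1/3$. Our channel has a signal-to-noise ratio of order $1/\epsilon$ because Lemma 1 provides a margin of order $\epsilon$. A polynomially larger margin would be a natural route to a stronger bound.

2. Is the Gaussian threshold exactly optimal on some interval of sampling ratios? Theorem 2(c) proves optimality only to leading order as $\delta\to1$. At $\delta=1/2$, the optimum lies between $0.192$ and $0.28$.

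3. Does coupled verification decoding beat LP with every matrix at the ratios $1/3,\dots,1/10$ plotted in [1]? Our bounds do not settle this range.
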